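# Sharp Convergence Times for Best-Response Dynamics in Homogeneous Lottery Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long best-response dynamics takes in lottery contests with $n\ge3$ homogeneous agents, and how much time can be saved by choosing who moves. Suppose first that movers are selected uniformly at random and that the initial total output is bounded away from $0$ and from the value of the prize. As $n\to\infty$, with high probability and uniformly in $\epsilon\le 1/2$, an $\epsilon$-approximate equilibrium is reached after $(\kappa+o(1))\,n\ln(n/\sqrt\epsilon)$ steps, where
$$\kappa=\min_{q>1}\ \frac{q\,(2^q-1)}{2^q-2}\approx 2.996 .$$
A coordinator who sees the outputs and picks the movers needs $\Theta(n\log(n/\epsilon)/\log n)$ steps in the worst case, up to an additive double-logarithmic term that depends on the initial profile. One who cannot see them needs $\Omega(n\log(n/\epsilon))$ steps. The proofs treat best-response dynamics as a nonlinear averaging process on a star.

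## 1 Introduction

In a lottery contest [15], agents pay for output and win a prize with probability proportional to that output. It is a standard model of rent seeking and of proof-of-work mining. If the agents have equal costs and take turns to best respond, play converges to the unique equilibrium. Ghosh and Goldberg [12] showed that $O(n\log(n/\epsilon))$ uniformly random moves suffice to reach an $\epsilon$-approximate equilibrium. Their $n\log n$ lower bound comes from the coupon collector problem: every agent has to move at least once.

We ask what the dynamics is really waiting for, and whether a coordinator who watches the outputs can shorten the wait just by choosing the next mover. Both answers start from one observation. Call the part of the prize that is not spent on output the *slack*. A best response pools the mover's output with the slack and splits the pool into two nearly equal parts. An early mover therefore captures a large share of the prize, and this share is broken up only when she, and later those who inherit parts of it, move again. The dynamics waits for the largest surviving piece.

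### 1.1 Our Results

Throughout, the agents are homogeneous, the prize and the marginal cost are $1$, and $\epsilon\in(0,1/2]$.

For uniform selection we prove a sharp threshold as $n\to\infty$ (Theorem 5). If the initial total output is bounded away from $0$ and $1$, the convergence time is $(\kappa+o(1))\,n\ln(n/\sqrt\epsilon)$ with high probability, where $\epsilon$ may depend on $n$ arbitrarily. For fixed $\epsilon$, this is about three times the time needed for everyone to move. A mean-square calculation suggests the constant $3$, but the true constant is strictly smaller. Arbitrary initial profiles cost at most a further $(1+o(1))\,n\ln n+O(\log\log(1/\gamma))$ steps, where $\gamma$ is a parameter of the profile, and the $n\ln n$ term is attained.

For a coordinator we prove matching bounds for all $n\geq 3$ (Theorem 13). Up to the same additive term in $\gamma$, the best order takes $\Theta(n\log(n/\epsilon)/\log n)$ steps in the worst case. Every order chosen without seeing the profile takes $\Omega(n\log(n/\epsilon))$ steps in the worst case. Seeing the outputs is thus worth a factor of $\Theta(\log n)$ at every accuracy.

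**Intuition for the proofs.** Over $Kn$ random steps, with $K$ fixed, each agent's deviation from equilibrium breaks up like a fragmentation process in which a piece $p$ splits into $p/2,p/4,p/8,\ldots$. The largest piece has size about $e^{-K/\kappa}$. Over the whole run this picture fails, because pieces of opposite signs collide. We therefore work one block of $Kn$ steps at a time. An $\ell_q$ norm with $q\approx1.93$ gives the upper bound. A potential that switches between the $N$ largest deviations and the $\ell_2$ norm shows that collisions do not speed up convergence. A coordinator, on the other hand, can arrange collisions and gain $\Omega(\log n)$ bits of accuracy in $O(n)$ moves.

### 1.2 Related Work

The closest papers are [12] and [11]. Ghosh and Goldberg [12] used the potential of Ewerhart [10] to prove the upper bound above. We use their model, and we borrow that potential and the idea of a warm-up phase. Ghosh [11] extended convergence to convex costs. For the best order, he proved the bounds $O(n\log(n/\epsilon))$ and $\Omega(n+\log(1/\epsilon)/\log n)$, apart from the initial-profile term. For linear costs we improve both until they meet. His discounted-sum dynamics is related to our Lemma 1, without the slack coordinate. Continuous-time dynamics is treated in [9].

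Linear averaging on graphs is studied in [1, 7, 13]. Chatterjee, Diaconis, Sly and Zhang [7] proved an $\ell_1$ cutoff on the complete graph by following pieces of mass. Caputo, Quattropani and Sau [6] proved $\ell_1$ and mean-square cutoffs on complete bipartite graphs, including the star. Their mean-square rate is the source of the constant $3$ above. An approximate equilibrium requires control of every coordinate on a typical trajectory, and we are not aware of an earlier determination of this rate even for linear averaging on the star.

The speed of the largest piece in a branching or fragmentation process is classical [4, 5], and following the $N$ leading particles is a known device [2]. The use of binary expansions in Lemma 15 comes from droplet dilution [14]; see also [8].

## 2 Preliminaries

Let $[n]=\{1,\ldots,n\}$ and $\lg=\log_2$. Proofs omitted from the main text are in Appendix A.

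### 2.1 Lottery Contest and Best-Response Dynamics

Agent $i\in[n]$ produces $x_i\ge0$, and $s=\sum_ix_i$. Her utility is $u_i(x)=x_i/s-x_i$, or $1/n$ if $s=0$. She *faces* $y=s-x_i$, and her best response is
$$BR(y)=\begin{cases}a,&y=0,\\ \sqrt y-y,&0<y<1,\\ 0,&y\ge1,\end{cases}$$
where $a\in(0,1/4)$ is a fixed constant, as in [12]. At step $t\geq 0$, an agent $i_t$ best responds and turns $x(t)$ into $x(t+1)$. Primes denote values after a move. A mover facing $y\in(0,1)$ produces $s'=\sqrt y$ and $x_i'=s'(1-s')$.

Let $\gamma$ be the largest number in $(0,a]$ such that no initial output lies in $(0,\gamma)\cup(1-\gamma,1)$.

### 2.2 Equilibrium

Let $\sigma=1-1/n$. At the unique equilibrium, every agent produces $\sigma/n$. A profile is an *$\epsilon$-equilibrium* if $u_i(x)\ge(1-\epsilon)u_i(\tilde x_i,x_{-i})$ for all $i$ and all $\tilde x_i\geq 0$.

The slack is $w=1-s$. Define the *deviation* $z\in\mathbb R^{\{0,\ldots,n\}}$ by
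$$z_0=w-1/n=\sigma-s,\qquad z_i=x_i-\sigma/n\quad(i\in[n]).$$
Its entries sum to zero. If $s\le1$, it is a difference of two probability vectors, so $\|z\|_1\le2$ and $\|z\|_\infty\le 1$.

### 2.3 Best Responses as Averages

Let $\mathbf 1_j$ be the $j$-th unit vector. Let $P_i$ be the matrix that replaces coordinates $0$ and $i$ by their average. It does not increase any $\ell_q$ norm.

**Lemma 1.** *Suppose agent $i$ moves facing $y\in(0,1)$. Let $m=z_0+z_i$ and $\theta=1/(\sigma+s')$. Then $z_0'=\theta m$ and $z_i'=(1-\theta)m$. Hence*
$$z'=P_iz+(\theta-\tfrac12)\,m\,(\mathbf 1_0-\mathbf 1_i),\qquad |\theta-\tfrac12|\le \tfrac2n+|z_0'|.$$

*Proof.* We have $m=\sigma^2-y=(\sigma-s')(\sigma+s')=z_0'/\theta$, and the move does not change $y$. Also $\theta-\frac12=(2/n+z_0')/(2\sigma+2s')$. ∎

**Lemma 2.** *If $s<1$ and $\|z\|_\infty=H\le1/100$, then every later profile has $3/5\le s<1$ and $\|z\|_\infty\le5H$, and every mover faces $y\in(0,1)$.*

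**Lemma 3.** *Let $0<s<1$. If $\|z\|_\infty\le\sqrt\epsilon/(12n)$, the profile is an $\epsilon$-equilibrium. If it is an $\epsilon$-equilibrium, then $\|z\|_\infty\le304\sqrt\epsilon/n$.*

### 2.4 A Potential Function

We use the potential of [10, 12], $f=s^3/3-\sum_{i<j}x_ix_j+\sigma^3/6$. Let $\Delta_i$ be its decrease when agent $i$ moves.

**Lemma 4.** *If $s<1$ and every agent faces $y\in(0,1)$, then*
$$\frac{\|z\|_2^2}{12}\le f\le\frac{\|z\|_2^2}{2},\qquad \Delta_i\ge\frac{(x_i-sw)^2}{6},\qquad \sum_i\Delta_i\ge\frac{\min(1,ns^2)}{3}\,f .$$

## 3 Uniformly Random Selection

In this section the movers are independent and uniform on $[n]$. Let $T_{\rm first}$ be the first time at which the profile is an $\epsilon$-equilibrium. Let $T_{\rm last}\geq T_{\rm first}$ be the first time from which it always remains one. Write $L=\ln(n/\sqrt\epsilon)$.

**Theorem 5.** *Fix $\eta>0$ and $c\in(0,1/4]$. Each statement below holds with probability tending to $1$ as $n\to\infty$, uniformly in $\epsilon\in(0,1/2]$ and in the initial profiles that it covers.*

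1. *If $c\le s(0)\le1-c$, then $(\kappa-\eta)nL\le T_{\rm first}\le T_{\rm last}\le(\kappa+\eta)nL$.*
2. *From every initial profile, $T_{\rm last}\le(1+\eta)(n\ln n+\kappa nL)+O(\log\log(1/\gamma))$.*
3. *From $(1,\ldots,1)$, $T_{\rm first}\ge(1-\eta)(n\ln n+\kappa nL)$.*

The proof has four parts. We reduce to linear averaging, compare linear averaging with a fragmentation, bound the progress in one block from both sides, and then combine the blocks.

### Analysis Part 1 (Warm-Up Phase and Linearization)

For $c\in(0,1/4]$, a profile is *$c$-warm* if $c\le s<1$, every output is at most $1-c$, and some agent $j$ has $x_j=s(1-s)$. It is *warm* if it is $c$-warm for some $c$. A move is *redundant* if the same agent made the previous move.

**Lemma 6.** *In a $c$-warm profile every agent faces $y\in(0,1)$, and every move leads to a $c$-warm profile. From any initial profile and in any order, the profile is $\frac14$-warm once every agent has moved and $\lceil\lg\lg(1/\gamma)\rceil+1$ further non-redundant moves have been made.*

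**Lemma 7.** *In a warm profile with $s>1/n$, we have $(s-1/n)|z_0|\le\max_{i\in[n]}|z_i|$, and every move satisfies $\|z'\|_2\ge(s-1/n)\|z\|_2/5$.*

Call a warm profile *$\rho$-close* if $f\le\rho^2/12$. By Lemma 4, all later profiles are $\rho$-close and have $\|z\|_2\le\rho$. By Lemma 1, all later moves have $|\theta-\frac12|\le\zeta:=2/n+\rho$.

A *block* consists of $Kn$ steps, where $K$ is a positive integer. For a block, let $z$ and $z^{\rm end}$ be its initial and final deviations, and let $M=P_{i_{Kn-1}}\cdots P_{i_0}$. The matrix $M$ is doubly stochastic, and its law is invariant under relabeling the agents. For a random vector $Y$, write $\langle Y\rangle_q=(\mathbb E\|Y\|_q^q)^{1/q}$.

**Lemma 8.** *Let $q\in[1,2]$ and $\zeta\le1/(12K)$. A block that starts from a $\rho$-close profile satisfies $\langle z^{\rm end}-Mz\rangle_q\le24K\zeta\|z\|_q$.*

*Proof.* Let $R(t)=z(t)-P_{i_{t-1}}\cdots P_{i_0}z$ and $m_t=z_0(t)+z_{i_t}(t)$. By Lemma 1,
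$$R(t+1)=P_{i_t}R(t)+\xi_t(\mathbf 1_0-\mathbf 1_{i_t}),\qquad|\xi_t|\le\zeta|m_t|.$$
Coordinates $0$ and $i_t$ of $P_{i_t}R(t)$ are equal, and for real $b,\xi$,
$$|b+\xi|^q+|b-\xi|^q\le2(b^2+\xi^2)^{q/2}\le2|b|^q+2|\xi|^q.$$
Hence $\|R(t+1)\|_q^q\le\|R(t)\|_q^q+2|\xi_t|^q$.

Put $D=(\mathbb E\sum_{t<Kn}|m_t|^q)^{1/q}$. Throughout the block, $\langle R(t)\rangle_q\le2\zeta D$, and so $\langle z(t)\rangle_q\le\|z\|_q+2\zeta D$. We also have $|z_0(t+1)|\le\frac23|m_t|$ and $\mathbb E|z_{i_t}(t)|^q\le\langle z(t)\rangle_q^q/n$. Minkowski's inequality gives
$$D\le\|z\|_q+\tfrac23D+K(\|z\|_q+2\zeta D).$$
As $2K\zeta\le1/6$, we get $D\le12K\|z\|_q$. ∎

### Analysis Part 2 (Fragmentation)

Start with one piece of size $1$. Independently of the others, each piece $p$ splits after an exponential time of mean $1$ into pieces $p/2,p/4,p/8,\ldots$. Let $\mathcal F$ be the collection of pieces present at time $K$.

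A given piece of generation $g$ is present with probability $e^{-K}K^g/g!$. The $q$-th powers of all pieces of that generation sum to $(2^q-1)^{-g}$. Therefore
$$\mathbb E\sum_{p\in\mathcal F}p^q=e^{-K\Phi(q)},\qquad\Phi(q)=1-\frac1{2^q-1}\qquad(q>0).\tag{1}$$
The total size of $\mathcal F$ is at most $1$ and has mean $1$, so it equals $1$ almost surely.

The function $\Phi$ is strictly concave, so $q\Phi'(q)-\Phi(q)$ is strictly decreasing. This expression is positive at $q=1$, and at $q=2$ it equals $\frac89\ln2-\frac23<0$. Hence $\Phi(q)/q$ has a unique maximizer $q_*\in(1,2)$, and
$$v:=1/\kappa=\Phi(q_*)/q_*=\Phi'(q_*)>\Phi(2)/2=1/3.$$
Numerically, $q_*\approx1.9315$.

**Lemma 9.** *For every $\eta>0$ and all large $K$, the expected number of pieces in $\mathcal F$ of size at least $2e^{-(v+\eta)K}$ is at least $2$.*

*Proof.* Choose $q\in(1,q_*)$ with $\Phi'(q)<v+\eta$. Consider the probability measure
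$$A\mapsto e^{K\Phi(q)}\,\mathbb E\sum_{p\in\mathcal F} p^q\,\mathbb I[-\ln p\in A].$$
By (1), it has mean $K\Phi'(q)$ and variance $-K\Phi''(q)$. For large $K$, Chebyshev's inequality places half of its mass within $K^{2/3}$ of the mean. The pieces in this range have the required size. Their expected number is at least $\frac12\exp\big(K(q\Phi'(q)-\Phi(q))-qK^{2/3}\big)$, which tends to infinity. ∎

Let $\mathcal F_1,\mathcal F_2,\ldots$ be independent copies of $\mathcal F$. Let $\mathcal F_0$ be a further independent fragmentation whose first split occurs at time $0$.

**Lemma 10.** *Fix $K$, $\ell$ and $\beta>0$, and let $n$ be large. Let $k_1,\ldots,k_\ell$ be distinct agents, and let $k_0=0$. We can couple $M$ with $\mathcal F_0,\ldots,\mathcal F_\ell$ so that the following holds with probability at least $1-\beta$. There are vectors $U_0,\ldots,U_\ell$ with disjoint supports in $[n]$ such that the nonzero entries of $U_r$ form a subcollection of $\mathcal F_r$, and $\|M\mathbf 1_{k_r}-U_r\|_1\le\beta$.*

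*Proof.* Truncate each fragmentation by keeping only the $J$ largest children of each piece, and by discarding pieces of generation $J$ when they split. For large $J$, with probability at least $1-\beta/2$, each truncation has total size at least $1-\beta$.

We track these pieces in the averaging process. Put a piece of size $1$ at each of $k_1,\ldots,k_\ell$. Since $P_{i_0}\mathbf 1_0=P_{i_0}\mathbf 1_{i_0}$, the piece for column $0$ can be put at $i_0$. When the holder of a piece $p$ is selected at step $t$, replace the piece by pieces $p2^{-j}$ at the agents $i_{t+j-1}$, for $j=1,\ldots,J$. Discard it instead if it has generation $J$.

The number of pieces is bounded independently of $n$. So, except with probability $O(1/n)$, every new holder is an agent without another piece, and no split is in progress when the block ends. In that case, by linearity and nonnegativity, $M\mathbf 1_{k_r}$ dominates the vector $U_r$ of tracked pieces. Thus $\|M\mathbf 1_{k_r}-U_r\|_1=1-\|U_r\|_1$.

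While there are $h$ pieces, the wait for the next split is geometric with parameter $h/n$, and the piece that splits is uniform among them. After dividing time by $n$, the tracked pieces therefore converge in law to the truncated fragmentations. These have finitely many possible genealogies, so the two can be coupled to agree with probability $1-o(1)$. ∎

Note that $U_r$ contains every piece of $\mathcal F_r$ larger than $\beta$. Also, (1) and Lemma 10 with small $\beta$ give, for fixed $K$ and large $n$,
$$\langle M\mathbf 1_k\rangle_{q_*}\le2e^{-vK}\qquad\text{for all }k\in\{0,\ldots,n\}.\tag{2}$$

### Analysis Part 3 (One Block)

**Lemma 11.** *Fix $K$. For small $\rho$ and large $n$, a block that starts from a $\rho$-close profile satisfies $\langle z^{\rm end}\rangle_{q_*}\le12e^{-vK}\|z\|_{q_*}$.*

*Proof.* Write $q=q_*$, and let $\pi$ be a uniformly random permutation of $[n]$. For vectors $b,g$ indexed by $[n]$, with $\bar g$ the mean of $g$, we claim that
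$$\mathbb E\Big|\sum_kb_k(g_{\pi(k)}-\bar g)\Big|^q\le\frac{2^q}{n}\,\|b\|_q^q\,\|g\|_q^q.\tag{3}$$
At exponent $1$, this is the triangle inequality. At exponent $2$, the left side equals $\frac1{n-1}\sum_k|b_k-\bar b|^2\sum_k|g_k-\bar g|^2$. The bilinear Riesz–Thorin theorem [3, Theorem 4.4.1] says that a bilinear map of norm at most $2$ both from $L^1\times L^1$ to $L^1$ and from $L^2\times L^2$ to $L^2$ has norm at most $2$ from $L^q\times L^q$ to $L^q$. Using counting measure for $b$ and uniform measure for $g$ gives (3).

Write $z=g+z_0(\mathbf 1_0-\frac1n\sum_{i\in[n]}\mathbf 1_i)$. Then $g$ is supported on $[n]$, has sum zero, and satisfies $\|g\|_q\le2\|z\|_q$. By symmetry, permuting the entries of $g$ independently of $M$ does not change $\langle Mg\rangle_q$. Applying (3) to each row of $M$, and then (2), gives
$$\langle Mg\rangle_q^q\le\frac{2^q}{n}\|g\|_q^q\sum_{k\in[n]}\langle M\mathbf 1_k\rangle_q^q\le\big(8e^{-vK}\|z\|_q\big)^q.$$
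The other part of $z$ contributes at most $|z_0|(2e^{-vK}+n^{1/q-1})\le3e^{-vK}\|z\|_q$. By Lemma 8, the nonlinear error is at most $e^{-vK}\|z\|_q$ once $\zeta$ is small. ∎

For the lower bound, let $\alpha_N(z)$ be the $N$-th largest of $|z_1|,\ldots,|z_n|$. For $\Lambda\geq1$, define
$$\Gamma(z)=\max\big(\alpha_N(z),\ \|z\|_2/\Lambda\big).$$
Then $\|z\|_2/\Lambda\le\Gamma(z)\le\|z\|_2$.

**Lemma 12.** *For every $\eta\in(0,1)$ and all large $K$, there are $N$ and $\Lambda$ such that the following holds for small $\rho$ and large $n$. A block that starts from a $\rho$-close profile with $z\ne0$ satisfies*
$$\mathbb E\Big[\Big(\ln\frac{\Gamma(z)}{\Gamma(z^{\rm end})}-(v+\eta)K\Big)^{+}\Big]\le\eta^2K.$$

*Proof.* We may assume that $s-1/n\ge1/2$ throughout. By Lemma 7, $|z_0|\le2\alpha_1(z)$, and one move divides $\|z\|_2$ by at most $10$. Below, $o(1)$ refers to $n\to\infty$ and $\rho\to0$ with all other parameters fixed, uniformly in $z$.

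*Step 1: a crude bound.* Let $X=(\ln(\|z\|_2/\|z^{\rm end}\|_2))^+$. We show that $\mathbb EX^2\le C_0K^2$ for an absolute constant $C_0\geq1$.

Divide time into epochs. An epoch ends when $\|z\|_2^2$ first falls below $1/40$ of its value at the start of the epoch. So an epoch divides $\|z\|_2^2$ by at most $4000$.

At the start of an epoch, $S=\sum_{i\in[n]}z_i^2$ is at least $\|z\|_2^2/5$. The part of $S$ held by agents who are not selected in the next $n$ steps has mean at least $S/4$. It is therefore at least $S/8$ with probability at least $1/7$, and in that case the epoch lasts more than $n$ steps. The number of epochs that meet the block is thus stochastically dominated by a sum of $K$ independent geometric variables with parameter $1/7$. This proves the bound.

*Step 2: following large coordinates.* Fix $\ell$, $N$ and $b,b_0>0$. Suppose that agents $k_1,\ldots,k_\ell$ satisfy $|z_{k_r}|\ge\alpha\ge b_0\|z\|_2$. We show that
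$$\mathbb P\big[\alpha_N(z^{\rm end})\ge b\alpha/2\big]\ge\mathbb P\big[\mathcal F_1,\ldots,\mathcal F_\ell\text{ together have at least $N$ pieces of size}\ge b\big]-o(1).\tag{4}$$

Measure all vectors in units of $\|z\|_2$, and write $z=\sum_{r=0}^\ell z_{k_r}\mathbf 1_{k_r}+g$. Apply Lemma 10 with an arbitrarily small $\beta<b$. Consider a coordinate $j$ holding a piece $p\ge b$ of some $\mathcal F_r$ with $r\ge1$. There are at most $\ell/b$ such coordinates. At each, the first sum contributes $z_{k_r}p$ to $(Mz)_j$, up to an error of $(\ell+1)\beta$.

Now permute the entries of $g$ uniformly among the other $n-\ell$ agents, independently of everything else. This does not change the law of $\alpha_N(Mz)$. Given $M$, the expected absolute contribution of the permuted $g$ to a coordinate is at most $\|g\|_1/(n-\ell)\le(n-\ell)^{-1/2}$. Hence $\alpha_N(Mz)\ge3b\alpha/4$ with at least the probability on the right of (4). Finally, $|\alpha_N(z^{\rm end})-\alpha_N(Mz)|\le\|z^{\rm end}-Mz\|_2$, which is $o(1)$ in probability by Lemma 8.

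*Step 3: three cases.* Let $\mu=e^{-(v+\eta)K}$, and call the block *bad* if $\Gamma(z^{\rm end})<\mu\Gamma(z)$. Set $\delta=\eta^4/(4C_0)$. Take $K$ so large that Lemma 9 applies, $e^{-K}\le\delta/4$ and $e^{\eta K}\ge3$. We then choose $\lambda\in(0,1)$, then $N$, and set $\Lambda=2\cdot4^N/\lambda$.

- **Case A:** $\Gamma(z)=\|z\|_2/\Lambda$ and $\alpha_1(z)<\lambda\|z\|_2$.

  Measure in units of $\|z\|_2$. Under linear averaging, the $\ell_\infty$ norm stays at most $2\lambda$ and the $\ell_2$ norm stays at most $1$. Let $W=\sum_{i\in[n]}z_i^2+z_0^2/3$, which is initially at least $1/3$. Applying $P_i$ changes $W$ by $\frac23z_i(z_0-z_i)$. Since the entries of $z$ sum to zero, this change has conditional mean
  $$-\tfrac{2}{3n}W-\tfrac4{9n}z_0^2\ \ge\ -\tfrac2{3n}W-\tfrac{2\lambda^2}n.$$
  Its conditional second moment is at most $8\lambda^2/n$. So the final value of $W$ is at least $\frac13(1-\frac2{3n})^{Kn}-2K\lambda^2$ plus a centered term of variance at most $8K\lambda^2$.

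  Choose $\lambda$ small in terms of $K$ and $\delta$. For large $n$, Chebyshev's inequality gives $\|Mz\|_2\ge\frac12e^{-K/3}$ with probability at least $1-\delta/2$. By Lemma 8, $\|z^{\rm end}\|_2\ge\frac13e^{-K/3}\ge\mu$ with probability at least $1-\delta$. So $\mathbb P[\text{bad}]\le\delta$.

- **Case B:** $\Gamma(z)=\|z\|_2/\Lambda$ and $\alpha_1(z)\ge\lambda\|z\|_2$.

  If the initial piece of $\mathcal F$ splits by time $K$, follow each of its $N$ largest children, always passing to the largest child. This shows that $\mathcal F$ has $N$ pieces of size at least $4^{-N}$, except with probability
  $$e^{-K}+N\,\mathbb P[\mathrm{Poisson}(K)>N].$$
  For large $N$, this is at most $\delta/2$. By (4) with $\ell=1$ and $b=4^{-N}$, we get $\alpha_N(z^{\rm end})\ge\Gamma(z)$ with probability at least $1-\delta$. So $\mathbb P[\text{bad}]\le\delta$.

- **Case C:** $\Gamma(z)=\alpha_N(z)>\|z\|_2/\Lambda$.

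  Use (4) with $\ell=N$ and $b=2\mu$. The numbers of pieces of size at least $b$ in $\mathcal F_1,\ldots,\mathcal F_N$ are independent, lie in $[0,1/b]$, and have mean at least $2$ by Lemma 9. By Hoeffding's inequality, $\mathbb P[\text{bad}]\le e^{-2b^2N}+o(1)$. Since $\ln\Lambda$ grows linearly in $N$, a large $N$ makes this at most $\delta/\ln\Lambda$.

The quantity $\ln(\Gamma(z)/\Gamma(z^{\rm end}))$ is at most $X$ in Cases A and B, and at most $X+\ln\Lambda$ in Case C. Only bad blocks contribute to the expectation in the lemma. By Cauchy–Schwarz, it is at most $K\sqrt{C_0\delta}+\delta\le\eta^2K$. ∎

### Analysis Part 4 (Combining the Blocks)

*Proof of Theorem 5.* First consider a $c$-warm initial profile. Take an arbitrarily small $\eta>0$, which may be smaller than the one in the statement. Choose $K,N,\Lambda$ and $\rho<c/3$ so that Lemmas 11 and 12 apply and $e^{\eta K}\ge12$. Write $q=q_*$.

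Let $\tau$ be the first time at which the profile is $\rho$-close. For $n\ge c^{-2}$, Lemma 4 gives $\mathbb Ef(x(t))\le(1-\frac1{3n})^t$. So $\tau\le n\sqrt{\ln n}=o(nL)$ with probability $1-o(1)$.

Let $Z_B=z(\tau+BKn)$. By Lemma 11, $\langle Z_B\rangle_q\le2e^{-(v-\eta)KB}$. By Markov's inequality, with probability tending to $1$ as $B\to\infty$,
$$\|Z_B\|_q\le e^{-(v-2\eta)KB}.\tag{5}$$

*Upper bound.* Take $B=\lceil L/((v-3\eta)K)\rceil$, which tends to infinity because $L\geq\ln n$. Then (5) gives $\|Z_B\|_\infty=o(e^{-L})=o(\sqrt\epsilon/n)$. By Lemmas 2 and 3, this profile and all later ones are $\epsilon$-equilibria. So $T_{\rm last}\le(1+o(1))\,nL/(v-3\eta)$.

*Lower bound.* Assume also that initially $\|z\|_2\ge c/3$, so that $\tau\ge1$. Lemma 4 gives $\|z(\tau-1)\|_2\geq\rho/\sqrt6$. By Lemma 7, $\Gamma(z(\tau))\ge c_1$ for a constant $c_1>0$ independent of $n$ and $\epsilon$.

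Sum the bound of Lemma 12 over $B$ blocks and apply Markov's inequality. With probability at least $1-\eta$,
$$\|Z_B\|_2\ge\Gamma(Z_B)\ge c_1e^{-(v+2\eta)KB}.$$
Since $q<2$, we have $\|Z_B\|_\infty^{2-q}\ge\|Z_B\|_2^2/\|Z_B\|_q^q$. Together with (5), this gives
$$\|Z_B\|_\infty\ge c_1^{2/(2-q)}\exp\Big(-\Big(v+\frac{8\eta}{2-q}\Big)KB\Big).$$
Take $B=\lfloor L/((v+\frac{9\eta}{2-q})K)\rfloor$. For large $n$, the right side exceeds $1520\,e^{-L}$. By Lemmas 2 and 3, no profile up to this time is an $\epsilon$-equilibrium. So $T_{\rm first}\ge BKn$ with probability at least $1-\eta-o(1)$.

As $\eta$ is arbitrary, we have proved both bounds with the constant $1/v=\kappa$. It remains to deal with the initial profiles in the statement.

1. For large $n$, the initial profile is not an $\epsilon$-equilibrium, by Lemma 3. With probability at least $1-1/n$, the first mover has output at most $s(0)/2$ and so faces $y\in[c/2,1-c]$. Then $x(1)$ is $c$-warm and $z_0(1)\ge c/2-1/n\ge c/3$. Both bounds apply.
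2. With probability $1-o(1)$, everyone moves within $(1+o(1))n\ln n$ steps. Each step is redundant with probability $1/n$. By Lemma 6, with probability $1-o(1)$ the profile is $\frac14$-warm after $O(\log\log(1/\gamma))$ more steps. The upper bound then applies.
3. Until the last agent makes her first move, all movers play $0$ and some agent still plays $1$. That agent either has negative utility, or has zero utility and could obtain a positive one. So none of these profiles is an $\epsilon$-equilibrium. With probability $1-o(1)$, this phase lasts $(1+o(1))n\ln n$ steps. It ends at a permutation of $(a,0,\ldots,0)$, and part 1 applies with $c=a$. ∎

## 4 Selection by a Coordinator

An *order* is a sequence of movers, which may depend on the initial profile. A *blind order* is a random sequence of movers whose law may depend on $n$ and $\epsilon$, but not on the profile.

**Theorem 13.** *Let $n\ge3$ and $\epsilon\in(0,1/2]$.*

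1. *From every initial profile, some order reaches an $\epsilon$-equilibrium in $O\big(n\log(n/\epsilon)/\log n+\log\log(1/\gamma)\big)$ steps.*
2. *From some initial profile, every order needs $\Omega(n\log(n/\epsilon)/\log n)$ steps.*
3. *For every blind order, there is an initial profile from which it needs $\Omega(n\log(n/\epsilon))$ steps with probability at least $1/2$.*

*The implied constants are absolute, and the profiles in parts 2 and 3 have $\gamma\ge\min(a,1/(2n))$.*

Uniform selection matches part 3 by [12]. For part 1, we alternate two procedures. The first spreads the deviation evenly, and the second cancels most of it.

**Lemma 14.** *Let $n\ge4$. From a $\frac14$-warm profile with $\|z\|_1=A$, at most $2n$ moves achieve $\|z\|_\infty\le80A/n$.*

*Proof.* Here $\theta\in[0,1]$, so $\|z\|_1$ never increases. Always select the agent that maximizes $|x_i-sw|$, and call the maximum $D$. Averaging $x_i-sw$ over $i$ gives $s|z_0|\le D$, so $|z_0|\le4D$. Since $|sw-\sigma/n|\le|z_0|$, we get $\|z\|_\infty\le5D$.

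By Lemma 4, $f\le A\|z\|_\infty/2$, and the decrease of $f$ is at least
$$\frac{\|z\|_\infty^2}{150}\ge\frac{f^2}{40A^2}.$$
Each move therefore increases $1/f$ by at least $1/(40A^2)$, and $f\le40A^2/n$ after $n$ moves. One of the next $n$ moves decreases $f$ by at most $40A^2/n^2$. Just before that move, $\|z\|_\infty\le80A/n$. ∎

**Lemma 15.** *Let $n$ be large. From a $\frac14$-warm profile with $\|z\|_\infty=H\le160/n$, at most $8n$ moves achieve $\|z\|_1=O(Hn^{2/3}\log n)$.*

*Proof.* Assume $H>0$. We plan the moves using a *shadow* vector $\hat z$ with entries in $[-H,H]$. When agent $i$ moves, we replace $\hat z$ by $P_i\hat z$. We may also *reset* one entry of $\hat z$ to any value in $[-H,H]$ without making a move.

A reset increases $\|z-\hat z\|_1$ by at most $2H$. By Lemmas 1 and 2, a move increases it by at most $2(2/n+5H)\cdot10H=O(H/n)$. From now on, "value" means shadow value.

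Let $G=2^k\in[n^{1/3},2n^{1/3}]$. Initialize $\hat z$ by rounding $z$ toward zero to multiples of $H/G$. Designate one agent as the *spare*, and reset $G$ other agents to $0$. Counts of agents below exclude the spare.

*Merging two groups.* Suppose that $r$ agents have value $h+d$ and $r$ others have value $h-d$. Reset coordinate $0$ to $h$ and the spare to $h-d/2$. Take an agent $i$ from the first group and an agent $j$ from the second, and make these four moves.

| Mover | Her value before | Her value and $\hat z_0$ after |
|---|---|---|
| $i$ | $h+d$ | $h+d/2$ |
| spare | $h-d/2$ | $h$ |
| $j$ | $h-d$ | $h-d/2$ |
| $i$ | $h+d/2$ | $h$ |

Agent $i$ and the old spare now have value $h$, and $j$ becomes the spare. We can repeat without further resets. Thus $4r$ moves and two resets turn the two groups into one group of $2r$ agents with value $h$.

*Canceling.* Suppose that $u$ and $\tilde u$ have opposite signs, that $0<|u|\le|\tilde u|$, and that each value is held by at least $G$ agents. Let $\nu_0=-u/\tilde u\in(0,1]$. For $0\le j<k$, choose $d_j\in\{0,1\}$ so that $\nu_{j+1}=2\nu_j-d_j\in[0,1]$.

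Reset one agent of value $0$ to $\nu_k\tilde u$, and regard her as a group of size one. For $j=k-1,\ldots,0$, merge the current group, whose value is $\nu_{j+1}\tilde u$, with equally many other agents of value $d_j\tilde u$. The group doubles and takes the value $\nu_j\tilde u$. This uses at most $G$ agents of value $0$ and at most $G-1$ agents of value $\tilde u$. It ends with $G$ agents of value $-u$, which we merge with $G$ agents of value $u$.

Every agent involved, apart from the current spare, now has value $0$. The round used fewer than $8G$ moves and $2k+3$ resets, and it increased the number of zeros by at least $G$.

*Counting.* Perform such rounds for as long as possible. There are at most $n/G$ of them, so we make at most $8n$ moves. Adding the errors from rounding, resets and moves gives
$$\|z-\hat z\|_1=O\big(H(n/G+G+kn/G+1)\big)=O(Hn^{2/3}\log n).$$
At the end, for one of the two signs, each of the $G$ possible values of that sign is held by fewer than $G$ agents. Including coordinate $0$ and the spare, the entries of $\hat z$ with that sign have total absolute value at most $(G^2+2)H$. Since the entries of $z$ sum to zero,
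$$\|z\|_1\le2(G^2+2)H+2\|z-\hat z\|_1=O(Hn^{2/3}\log n).\qquad∎$$

*Proof of Theorem 13.*

**Upper bound.** By Lemma 6, we reach a $\frac14$-warm profile in $n+O(\log\log(1/\gamma))$ moves. If $n$ is below an absolute constant, always select the agent with the largest $\Delta_i$. By Lemmas 3 and 4, $O(\log(1/\epsilon))$ such moves suffice.

Otherwise, Lemma 14 gives $\|z\|_\infty\le160/n$. From then on, Lemma 15 followed by Lemma 14 multiplies $\|z\|_\infty$ by $O(n^{-1/3}\log n)\le n^{-1/4}$ in at most $10n$ moves. After $O(1+\log(1/\epsilon)/\log n)$ repetitions, Lemma 3 applies. This proves part 1.

**Lower bounds.** We use three families of initial profiles.

*(i) Inactive agents.* The profile $(\frac14,\frac14,0,\ldots,0)$ is warm. While $s<1$, an agent with zero output has zero utility and could obtain a positive one. So every order needs at least $n-2$ steps.

*(ii) A random profile.* Let $\epsilon\le60800^{-4}$. Draw the initial outputs independently and uniformly from $[\frac\sigma n-\frac1{100n},\frac\sigma n]$. Lemma 2 applies to every such profile.

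Fix a sequence of $t$ movers and delete its redundant moves. After a move by $j$, the profile is determined by $x_{-j}$, and $x_{-i_0}(1)=x_{-i_0}(0)$. If $i\ne j$ moves next, the new vector $x_{-i}$ is obtained from $x_{-j}$ by replacing the coordinate $x_i$ with $BR(y)$, where $y=\sum_{k\ne j}x_k\in[9/25,1)$. On this range $BR'(y)\le-1/6$. So the map is injective, and its Jacobian has absolute value at least $1/6$. Each move therefore multiplies the maximum density of these $n-1$ coordinates by at most $6$.

By Lemma 3, an $\epsilon$-equilibrium confines each coordinate to an interval of length $608\sqrt\epsilon/n$. Hence
$$\mathbb P[x(t)\text{ is an $\epsilon$-equilibrium}]\le6^t(60800\sqrt\epsilon)^{n-1}\le6^t\epsilon^{(n-1)/4}.$$

A union bound over all sequences of length at most $T$ gives $2(6n)^T\epsilon^{(n-1)/4}$. This is less than $1$ for $T\le(n-1)\ln(1/\epsilon)/(8\ln(6n))$. So from some initial profile, no order succeeds within $T$ steps. Together with (i), this proves part 2.

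For a blind order, we only need a union bound over its prefixes, which gives $2\cdot6^T\epsilon^{(n-1)/4}$. By averaging, some initial profile forces $\Omega(n\log(1/\epsilon))$ steps with probability at least $1/2$.

*(iii) One large agent.* Given a blind order and a time $T$, choose an agent $k$ who is selected at most $T/n$ times in expectation during the first $T$ steps. Give her the output $\sigma/n+\sigma/100$, and give everyone else $\sigma/n-1/(100n)$. Lemma 2 applies, so each of her moves satisfies
$$x_k'=\frac{s'}{1+s'}(w+x_k)\ge\frac{x_k}3.$$
Her output starts above $1/150$, and by Lemma 3 it must fall to at most $305/n$. For large $n$, she must therefore move $\Omega(\log n)$ times. By Markov's inequality, the order needs $\Omega(n\log n)$ steps with probability at least $1/2$. Together with (i) and (ii), this proves part 3. ∎

## 5 Conclusion and Open Problems

With many homogeneous agents moving at random, the convergence time in a lottery contest is governed by the largest piece of a fragmentation. A coordinator who sees the outputs can improve the worst case by a factor of $\Theta(\log n)$, and no more. Three questions remain.

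1. Theorem 5 gives only the leading term, with no explicit failure probability. What is the width of the threshold? For fixed $\epsilon$, branching random walks suggest a correction of order $n\log\log n$.
2. Our fast order is planned in detail. Does a simple rule, such as selecting the agent with the largest gain, also save a factor of $\log n$?
3. What replaces $\kappa$ when costs are convex, or when agents move at unequal rates?

## A Omitted Proofs

*Proof of Lemma 2.* Let $g(u)=u(1-u)$ and $w_0=w\in(0,2/5]$. Since $x_i\le2/9+1/100<g(2/5)$, we can write $x_i=g(w_i)$ with $w_i\in[0,2/5]$. Agent $i$ then faces $1-w_0-g(w_i)\in(0,1)$. Her move gives $w_0'>0$, $x_i'=g(w_0')$ and
$$w_0'+g(w_0')=w_0+g(w_i).$$
The function $u+g(u)$ is increasing on $[0,1]$, and $g$ is increasing on $[0,2/5]$. So $w_0'$ lies between $w_0$ and $w_i$, and $w_i'=w_0'$. Thus all $w_j$ stay in $[0,2/5]$, and $\max_j|w_j-1/n|$ never increases. As $1/5\le g'\le1$ on this interval, $|z_j|\le|w_j-1/n|\le5|z_j|$ for all $j$. ∎

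*Proof of Lemma 3.* Under either hypothesis all outputs are positive, since an agent with zero output has zero utility and could obtain a positive one. Let $r_i=\sqrt{s-x_i}$. The best utility available to agent $i$ is $(1-r_i)^2$, and it exceeds her current utility by $(s-r_i)^2/s$. So the profile is an $\epsilon$-equilibrium exactly when
$$|s-r_i|\le\sqrt{\epsilon s}\,(1-r_i)\quad\text{for all }i.\tag{6}$$

Suppose that $\|z\|_\infty\le\sqrt\epsilon/(12n)$. By Lemma 1 and $\theta\le3/2$, a move by $i$ would give $|z_0'|\le3\|z\|_\infty$. Hence
$$|s-r_i|=|z_0'-z_0|\le\frac{\sqrt\epsilon}{3n},\qquad 1-r_i=\frac1n+z_0'\ge\frac3{4n}.$$
Since $s\ge1/4$, (6) holds.

Conversely, suppose that (6) holds. As $s-r_i=(1-r_i)-w$, we get $1-r_i\le4w$ and $w\le(1+\sqrt{s/2})(1-r_i)$ for all $i$. An agent with the smallest output has $r_i\ge\sqrt{2s/3}$ and $1-r_i^2\le w+s/n$. For her,
$$w\big(1+\sqrt{2s/3}\big)\le\big(1+\sqrt{s/2}\big)(w+s/n),$$
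which gives $w\le19\sqrt s/n$. Consequently, for every $i$,
$$|x_i-sw|=|s^2-r_i^2|\le8w\sqrt{\epsilon s}\le152\,s\sqrt\epsilon/n.$$
The average of $x_i-sw$ over $i$ is $-sz_0$, so $|z_0|\le152\sqrt\epsilon/n$. Finally, $|sw-\sigma/n|\le|z_0|$ gives $|z_i|\le304\sqrt\epsilon/n$. ∎

*Proof of Lemma 4.* Let $V=\sum_i(x_i-s/n)^2$. Expanding gives
$$f=\frac V2+\frac{2s+\sigma}6\,z_0^2,\qquad\|z\|_2^2=V+\Big(1+\frac1n\Big)z_0^2.$$
The first claim follows from $1/9\le(2s+\sigma)/6\le1/2$. With $r_i=\sqrt{s-x_i}$, direct substitution gives
$$\Delta_i=\frac{(s-r_i)^2(s+2r_i)}3\ge\frac{(s^2-r_i^2)^2}{3(s+r_i)}\ge\frac{(x_i-sw)^2}6.$$
The last claim follows from $\sum_i(x_i-sw)^2=V+ns^2z_0^2$ and $f\le(V+z_0^2)/2$. ∎

*Proof of Lemma 6.* In a $c$-warm profile, agent $j$ faces $s^2$, and a move by her changes nothing. Any other mover faces $y<1$ with
$$y\ge\max\big(s(1-s),\ s-1+c\big).$$
If $s\le1/2$, then $s'=\sqrt y\ge s$. If $s>1/2$, then $y\ge c/4$, by the first term when $1-s\ge c/2$ and by the second otherwise. So $s'\ge c$. The mover's new output is $s'(1-s')\le1/4$, and the new profile is $c$-warm.

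Now take any initial profile, and consider the first mover who faces $y\in(0,1)$. All earlier moves were to $0$ or $a$. So $y\ge\gamma$, the other agents' outputs are at most $1-\gamma$, and her move produces a $\gamma$-warm profile.

This happens at the latest with the first non-redundant move after everyone has moved. Indeed, if some mover faces $0$, the next non-redundant mover faces $a$. And the movers cannot all face $y\ge1$, because the last agent to make her first move would then face $0$.

Once everyone has moved, all outputs are at most $1/4$. While $s<1/4$, each further non-redundant move gives $s'\ge\sqrt{s(1-s)}$, and hence $2s'\ge\sqrt{2s}$. So $s$ reaches $1/4$ within $\lceil\lg\lg(1/\gamma)\rceil$ such moves, and the profile is then $\frac14$-warm. ∎

*Proof of Lemma 7.* Let $b=s-1/n\in(0,1)$. The agent $j$ with $x_j=s(1-s)$ has $z_j=bz_0$, which gives the first claim. A move by $j$ changes nothing. After a move by $i\ne j$, we have $z_j'=z_j$, so $|z_0|\le\|z'\|_2/b$. Also $z_i=z_0'+z_i'-z_0$. Therefore
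$$\|z\|_2\le\|z'\|_2+|z_0|+|z_i|\le(3+2/b)\|z'\|_2\le5\|z'\|_2/b.\qquad∎$$
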